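\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{property}{Property}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\newcommand{\lo}{\underline{x}}
\newcommand{\hi}{\overline{x}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Always-Feasible Distributed Economic Dispatch of A BESS Network under Switching: A Cut Bound and A PI Scheme That Nearly Attains It}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article asks how fast a battery energy storage system (BESS) network can be redispatched when power limits and supply-demand balance must hold in every round, whichever communication links fail. Such protocols are called safe. Rounds are synchronous, links fail in both directions at once, loads are constant, and the scheduled exchange with a switching utility grid counts as one of the set-points. Firstly, we show that in $T$ rounds no safe protocol can change the output of a set of agents by more than $T$ times the total power range of its neighbors. This holds for any memory and message size, even in a run without failures. Then, a safe scheme is designed from a saturated proportional integral (PI) controller with periodic resets. It sends at most two scalars per neighbor per round. For all convex Lipschitz costs, every network and every initial dispatch, it matches within a normalized error $\eps$ the cost that any safe protocol reaches in $T$ rounds. It needs $O(T\eps^{-1}\log(2\Delta/\eps))$ failure-free rounds, where $\Delta$ is the largest degree, and the factor $\eps^{-1}$ is necessary. Finally, the worst-case time to halve the distance to a feasible target is shown to be the inverse vertex conductance of the network, up to factors logarithmic in $\Delta$ and in the inverse error floor.
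\end{abstract}

\section{Introduction}
\subsection{Background}
A network of battery energy storage systems (BESSs) must be redispatched whenever the utility grid (UG) is switched, the price changes, or a unit leaves. In distributed economic dispatch (ED), the intermediate iterates serve as inverter set-points, so the transient matters as well as the limit.

Zhang \emph{et al.} \cite{src} speed up marginal cost (MC) consensus with a proportional integral (PI) controller and a reset mechanism. They seek four properties together: fast convergence, little overshoot, supply-demand balance, and tolerance of switching and of disconnected agents. Their balance guarantee is asymptotic. It also relies on a centralized reset, which they list as an unresolved issue, as does \cite{src2}. Behind this lies a question that does not depend on the controller. \emph{If limits and balance must hold at all times, whichever links fail, how fast can dispatch be?}

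\subsection{Literature Review and Motivation}
\par\textit{1). On acceleration.} Momentum and Chebyshev methods reduce the dependence on the Laplacian condition number to its square root \cite{ghadimi,scaman}. Recent work extends this to slowly varying networks \cite{dvinskikh}. These methods do not keep every iterate both balanced and within local limits. In load balancing this is the negative load problem of second-order diffusion \cite{mgs,akbari}. One remedy is to compute a balancing flow first and schedule it afterwards \cite{dfm}.

\par\textit{2). On feasibility at all times.} Weighted gradient schemes preserve balance \cite{xiao}, and penalty or barrier versions respect power limits as well \cite{cherukuri,wu}. They are of diffusion type. On a line of $n$ agents, smooth memoryless averaging needs order $n^2$ rounds \cite{ot}.

\par\textit{3). On conductance.} Lifted Markov chains cannot mix faster than the inverse conductance, and lifts designed from global knowledge of the graph nearly attain this bound \cite{clp}. The bound extends to other local linear evolutions that preserve the target distribution \cite{ast}. Vertex conductance also controls the fastest reversible chain, within a roughly quadratic gap \cite{otz}. These are the closest results to ours. They concern linear averaging, and do not cover protocols that compute a plan from arbitrary messages.

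To our knowledge, neither a cut bound valid for all always-feasible protocols nor a local scheme matching it has been given.

\subsection{Statement of Contribution}
We assume synchronous rounds, two-way link failures, constant loads and convex Lipschitz costs. The upper bounds count rounds in which the links work. Feasibility holds in all rounds.
\begin{enumerate}
\item A cut bound is proved for every safe protocol (Theorem~\ref{th:cut}). On a binary tree of $n$ equal units it forces $\Omega(n)$ rounds, although the diameter is logarithmic. Square-root acceleration and safety are therefore incompatible in general.
\item One local scheme nearly attains the bound \emph{on every instance} (Theorem~\ref{th:inst}). For a normalized cost error $\eps$, it is slower than the best safe protocol for that instance by a factor $O(\eps^{-1}\log(2\Delta/\eps))$. This factor involves neither the number of agents nor the curvature of the costs, and $\eps^{-1}$ is unavoidable (Proposition~\ref{pr:eps}).
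\item The worst-case geometric rate of safe dispatch is the vertex conductance, up to logarithmic factors and above an adjustable error floor (Theorem~\ref{th:cond}).
\end{enumerate}

Several tools are borrowed. The lower bound is a quantitative form of the coordinated attack argument \cite{gray}. The planner is an explicit local form of Sherman's area-convex regularization \cite{sherman,jt}, with an optimistic step \cite{rs}. The limiter is the supply-demand flux of traffic models \cite{daganzo}, analyzed as in \cite{ct}. Lemma~\ref{le:short} uses region growing \cite{lr}. Apart from Gale's flow theorem and standard convex analysis, what the main results need is proved here.

\subsection{The Organization of This Article}
Section~\ref{II} gives the model. Section~\ref{III} presents the scheme, its analysis and the lower bound. Section~\ref{IV} treats three analytical cases, and Section~\ref{V} concludes.

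\section{Preliminaries}\label{II}
\subsection{The ED Problem with A Switching UG}
Let $\mathcal V$ be a finite set of agents. Agent $i$ controls a net injection $x_i\in X_i=[\lo_i,\hi_i]$ with range $c_i=\hi_i-\lo_i>0$. Write $X=\prod_iX_i$ and $C=\sum_ic_i$. For a vector $v$, let $v(A)=\sum_{i\in A}v_i$. All norms are $\ell_1$ norms. Starting from a dispatch $x^0\in X$ that meets the load, the problem is
\begin{equation}\label{ed}
f^*=\min\Big\{f(x)=\sum_if_i(x_i):x\in X,\ x(\mathcal V)=x^0(\mathcal V)\Big\}.
\end{equation}
\begin{assumption}\label{as:cost}
Each $f_i$ is convex and $\Lambda$-Lipschitz on $X_i$, and the agents know $\Lambda>0$.
\end{assumption}

This includes the lossy model of \cite{src}. There, BESS $i$ has cost $\beta_iP_i^2+\alpha_iP_i$ and delivers $x_i=P_i-Z_iP_i^2$. If $2Z_iP_i<1$ on its operating interval, then
$$f_i'(x_i)=\frac{2\beta_iP_i+\alpha_i}{1-2Z_iP_i},$$
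which is bounded, and is nondecreasing when $\beta_i+\alpha_iZ_i\ge0$.

The energy router is agent 0. Its variable $x_0$ is the scheduled UG exchange, and $0\in X_0$. Its cost is $\rho x_0$, with price $|\rho|\le\Lambda$, when the switching signal is $g=1$. When $g=0$ its cost is $\Lambda|x_0|$. In planned islanding, the breaker waits until $x_0$ is small. After an unannounced trip, $x_0$ is the mismatch that the BESSs have not yet taken over.

\subsection{Control Objectives}
The agents communicate over an undirected graph $(\mathcal V,\mathcal E)$.
\begin{definition}\label{de:prot}
A \emph{protocol} may depend on the whole graph and on all limits. Agent $i$ initially knows $x_i^0$ and $f_i$. In round $t$, every agent sends arbitrary messages to its neighbors. The links in a set $\mathcal E_t\subseteq\mathcal E$, not known in advance, deliver in both directions, and the others deliver nothing. Agent $i$ then chooses $x_i^t$ from everything it has seen. A round is \emph{failure-free} if $\mathcal E_t=\mathcal E$.
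\end{definition}
\begin{definition}\label{de:safe}
A protocol is \emph{$\eta$-safe} if
$$x^t\in X,\qquad|x^t(\mathcal V)-x^0(\mathcal V)|\le\eta$$
for all $x^0\in X$, all costs, all sequences $(\mathcal E_t)$ and all $t$. It is \emph{safe} if it is $0$-safe.
\end{definition}
The objective is a safe protocol that reduces $f$ as quickly as possible when the links work. Randomized protocols that are safe for every value of their random bits are covered by fixing those bits.

\subsection{Graph Theory}
\begin{assumption}\label{as:graph}
The graph is connected and has at least two agents.
\end{assumption}
Both assumptions hold throughout. Let $d_i$ be the degree of $i$ and $\Delta=\max_id_i$. Let $\partial A$ be the set of agents outside $A$ with a neighbor in $A$, and define $\partial_tA$ in the same way from $\mathcal E_t$. The \emph{vertex conductance} is
$$\Psi=\min_{\emptyset\ne A\subsetneq\mathcal V}\frac{c(\partial A)}{\min\{c(A),c(\mathcal V\setminus A)\}}.$$
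Taking for $A$ all agents except one of smallest range shows that $\Psi\le1$.

A \emph{flow} $F$ assigns $F_{ij}\ge0$ to each ordered pair of neighbors. It represents output handed from $i$ to $j$, and changes $x$ into $x-\dv F$, where $(\dv F)_i=\sum_j(F_{ij}-F_{ji})$. Define
$$\mathcal F(U)=\Big\{F:\sum_jF_{ij}\le Uc_i\ \text{for all }i\Big\}.$$
Every $F\in\mathcal F(U)$ has $\|F\|\le UC$.
\begin{property}\label{gale}
If $v(\mathcal V)=0$ and $v(A)\le Uc(\partial A)$ for all $A$, then $v=-\dv G$ for some $G\in\mathcal F(U)$.
\end{property}
\begin{proof}
By Gale's theorem \cite{gale}, demands summing to zero can be met if the net demand of every vertex set is at most the capacity entering it. For each agent $j$, add a vertex $j'$ of zero demand, an arc $j\to j'$ of capacity $Uc_j$, and arcs of infinite capacity from $j'$ to the neighbors of $j$. Consider a vertex set with finite entering capacity whose agents form $A$. It contains $j'$ for every $j\in\partial A$, so that capacity is at least $Uc(\partial A)$.
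\end{proof}

\section{A Safe PI Scheme and Its Near-Optimality}\label{III}
The scheme is stated in Subsection~\ref{sA}, and its two stages are analyzed in Subsections~\ref{sB} and~\ref{sC}. Subsection~\ref{sD} compares it with all safe protocols. Subsection~\ref{sE} gives the worst-case rate, and Subsection~\ref{sF} treats UG switching.

\subsection{The Distributed Scheme}\label{sA}
Fix $\eps\in(0,1)$ and an integer $K\ge4$, and set
$$h=\frac1{60},\qquad s_i=\frac{\eps c_i}{384\,d_i},\qquad\ell=\ln\frac{96\Delta}{\eps}.$$
Time is divided into epochs of $3K$ rounds. At the start of an epoch, each agent reads its set-point $x_i$ and its current cost, and resets all other variables. With $\Pi_i$ the projection onto $X_i$, it forms
$$\varphi_i(p)=\frac{f_i(\Pi_ip)}{3\Lambda}+\dist(p,X_i).$$
This function is convex and 1-Lipschitz on $\mathbb R$. Write $\varphi(p)=\sum_i\varphi_i(p_i)$, so that $3\Lambda\varphi=f$ on $X$.

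\textit{Planner.} The set-points are held for $2K$ rounds. Agent $i$ keeps a normalized MC $\lambda_i^k\in[-1,1]$. For each neighbor it computes
\begin{align*}
\xi_{ij}^k&=\lambda_i^k-\lambda_j^k-3/K,\qquad\nu_{ij}^k=\sum_{r=1}^k\xi_{ij}^r,\\
Y_{ij}^k&=\tfrac12\big[(\lambda_i^k)^2+(\lambda_j^k)^2\big].
\end{align*}
Starting from $\lambda^0=0$ and $m^0=0$, for $k=1,\dots,K$ it sets
\begin{subequations}\label{plan}
\begin{align}
\theta_{ij}^k&=\xi_{ij}^{k-1}+\nu_{ij}^{k-1}-Y_{ij}^{k-1},\label{pi}\\
F_{ij}^k&=s_ie^{h\theta_{ij}^k}\min\Big\{1,\frac{c_i/4}{\sum_ls_ie^{h\theta_{il}^k}}\Big\},\label{sat}\\
m_i^k&=\sum_j(F_{ij}^k+F_{ji}^k).
\end{align}
It then finds $p_i^k$ and a subgradient $\lambda_i^k$ of $\varphi_i$ at $p_i^k$ such that
\begin{equation}\label{prox}
m_i^k\lambda_i^k=m_i^{k-1}\lambda_i^{k-1}+\frac{x_i-p_i^k}{K}-(\dv F^k)_i.
\end{equation}
\end{subequations}
Since $m_i^k>0$, this is a scalar proximal step with a unique solution. Thus \eqref{pi} is a PI law on the MC disagreement with a quadratic correction, and \eqref{prox} integrates the local mismatch.

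Each iteration takes two rounds, one for $F^k$ and one for $\lambda^k$. A lost message is read as zero. The plan is $\bar F=K^{-1}\sum_kF^k\in\mathcal F(1/4)$.

\textit{Limiter.} Let $O_i=\sum_j\bar F_{ij}$ and $I_i=\sum_j\bar F_{ji}$. In each of the last $K$ rounds, with current dispatch $z$, agent $i$ sends $j$ an offer $o_{ij}$, and agent $j$ sends $i$ an acceptance $w_{ij}$:
\begin{equation}\label{lim}
\begin{aligned}
o_{ij}&=\bar F_{ij}\min\Big\{1,\frac{z_i-\lo_i}{O_i}\Big\},\\
w_{ij}&=\bar F_{ij}\min\Big\{1,\frac{c_j}{2I_j},\frac{\hi_j-z_j}{I_j}\Big\}.
\end{aligned}
\end{equation}
Each agent uses its own copy of $\bar F$, and an expression with $\bar F_{ij}=0$ is zero. If the link delivers, $\min\{o_{ij},w_{ij}\}$ is subtracted from $z_i$ and added to $z_j$.

\subsection{Analysis of The Planner}\label{sB}
Define $J(F)=\varphi(x-K\dv F)+3\|F\|$.
\begin{lemma}\label{le:plan}
In a failure-free epoch, every $F^*\in\mathcal F(1/4)$ satisfies
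$$J(\bar F)\le\varphi(x-K\dv F^*)+60\ell\|F^*\|+\eps C/6.$$
\end{lemma}
\begin{proof}
\textit{Step 1: the agents.} Put $q_i^k=m_i^k\lambda_i^k$, $\bar p=K^{-1}\sum_kp^k$, $\hat x=x-K\dv\bar F$ and $p^*=x-K\dv F^*$. By \eqref{prox}, we have $\hat x=\bar p+q^K$ and
$$(p^k-p^*)/K=\dv(F^*-F^k)-(q^k-q^{k-1}).$$
Let $\lambda^{K+1}$ be a subgradient of $\varphi$ at $\hat x$, and define $Y^{K+1}$ from it. Convexity gives
$$\varphi(\hat x)-\varphi(p^*)\le\langle\lambda^{K+1},q^K\rangle+\frac1K\sum_{k=1}^K\langle\lambda^k,p^k-p^*\rangle.$$
Now use $\langle\lambda^k,\dv F\rangle=\langle F,\xi^k\rangle+3\|F\|/K$ and sum by parts, with $q^0=0$:
$$J(\bar F)-J(F^*)\le\sum_{k=1}^K\Big[\langle F^*-F^k,\xi^k\rangle+\langle q^k,\lambda^{k+1}-\lambda^k\rangle\Big].$$
Let $D_{ij}^k=(\lambda_i^k-\lambda_i^{k-1})^2+(\lambda_j^k-\lambda_j^{k-1})^2$. The identity $2a(b-a)=b^2-a^2-(b-a)^2$ and the definition of $m^k$ give
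$$\langle q^k,\lambda^{k+1}-\lambda^k\rangle=\langle F^k,Y^{k+1}-Y^k-\tfrac12D^{k+1}\rangle.$$
With $S^k=\nu^k-Y^{k+1}$ for $0\le k\le K$, we obtain
\begin{multline}\label{step1}
J(\bar F)-J(F^*)\le\langle F^*,\nu^K\rangle\\
-\sum_{k=1}^K\langle F^k,S^k-S^{k-1}+\tfrac12D^{k+1}\rangle.
\end{multline}

\textit{Step 2: the links.} Consider the convex function
$$\Omega(S)=\max_{F\in\mathcal F(1/4)}\Big\{\langle F,S\rangle-\frac1h\sum_{i,j}F_{ij}\Big(\ln\frac{F_{ij}}{s_i}-1\Big)\Big\}.$$
The maximization separates over $i$, and at $S=\theta^k$ its solution is \eqref{sat}. Its value is
$$\Omega(S)=\frac1h\sum_i\gamma_i\Big(\sum_js_ie^{hS_{ij}}\Big),$$
where $\gamma_i(0)=0$ and $\gamma_i'(u)=\min\{1,c_i/(4u)\}$. Each $\gamma_i$ is concave. Put
$$\delta^k=S^k-\theta^k=(\xi^k-\xi^{k-1})-(Y^{k+1}-Y^{k-1}).$$
Its entries have absolute value at most 5. Concavity of $\gamma_i$, together with $e^u\le1+u+u^2$ for $|u|\le1$, yields
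$$\Omega(S^k)\le\Omega(\theta^k)+\langle F^k,\delta^k\rangle+h\langle F^k,(\delta^k)^2\rangle,$$
where the square is entrywise. Convexity of $\Omega$ yields
$$\Omega(S^{k-1})\ge\Omega(\theta^k)+\langle F^k,S^{k-1}-\theta^k\rangle.$$
Subtracting,
\begin{multline}\label{step2}
\langle F^k,S^k-S^{k-1}\rangle\ge\Omega(S^k)-\Omega(S^{k-1})\\
-h\langle F^k,(\delta^k)^2\rangle.
\end{multline}

\textit{Step 3: the error terms.} Entrywise, both $|\xi^k-\xi^{k-1}|$ and $|Y^k-Y^{k-1}|$ are at most $\sqrt{2D^k}$. Hence
$$(\delta^k)^2\le12D^k+6D^{k+1}.$$
The entries of $\theta^{k+1}-\theta^k=2\xi^k-\xi^{k-1}-Y^k+Y^{k-1}$ have absolute value at most 8. So \eqref{sat} gives $F^{k+1}\le e^{16h}F^k\le2F^k$, and
$$h\sum_{k=1}^K\langle F^k,(\delta^k)^2\rangle\le12h\langle F^1,D^1\rangle+30h\sum_{k=1}^K\langle F^k,D^{k+1}\rangle.$$
Since $30h=1/2$, inserting \eqref{step2} in \eqref{step1} leaves
\begin{multline*}
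J(\bar F)-J(F^*)\le\langle F^*,\nu^K\rangle-\Omega(S^K)\\
+\Omega(S^0)+\tfrac15\langle F^1,D^1\rangle.
\end{multline*}
Use $F^*$ in the definition of $\Omega(S^K)$. As $Y^{K+1}\le1$ and $F^*_{ij}/s_i\le e^\ell$, the first two terms sum to at most $(60\ell-59)\|F^*\|$. Also $S^0\le0$, $\theta^1\le0$, $D^1\le2$ and $\sum_id_is_i=\eps C/384$. The last two terms therefore sum to at most $60.4\,\eps C/384\le\eps C/6$. Adding $J(F^*)$ proves the lemma.
\end{proof}

\subsection{Analysis of The Limiter}\label{sC}
\begin{lemma}\label{le:safe}
The scheme is safe. This remains true if costs change at arbitrary times or the agents hold different nonnegative copies of the plan.
\end{lemma}
\begin{proof}
The two ends of a working link compute the same transfer, and a failed link carries none. So the total is preserved. By \eqref{lim}, the offers of agent $i$ sum to at most $z_i-\lo_i$, and its acceptances to at most $\hi_i-z_i$. It therefore stays in $X_i$, whichever transfers take place.
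\end{proof}

A unit at a limit can block a planned transfer, and the blockage can spread. The next lemma shows that the total damage does not grow with $K$.
\begin{lemma}\label{le:lim}
Let $x^+$ be the dispatch after a failure-free epoch, $\hat x=x-K\dv\bar F$, and $\Pi$ the projection onto $X$. Then
$$\|x^+-\Pi\hat x\|\le3\|\hat x-\Pi\hat x\|+8\|\bar F\|.$$
\end{lemma}
\begin{proof}
Let $M:X\to X$ be one failure-free limiter round, and put $I_i'=\min\{I_i,c_i/2\}$. For $j\ne i$, \eqref{lim} shows that $M_i$ is nondecreasing in $z_j$. The offers of $i$ vary only on $[\lo_i,\lo_i+O_i]$, with total slope 1. Its acceptances vary only on $[\hi_i-I_i',\hi_i]$, with total slope $-1$. These intervals are disjoint because $O_i\le c_i/4$. Thus $M_i$ is nondecreasing in $z_i$ as well.

Consequently $(Mz-Mz')_+\le M(\max\{z,z'\})-Mz'$. Since $M$ preserves sums, summing this inequality and its counterpart gives
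\begin{equation}\label{contr}
\|Mz-Mz'\|\le\|z-z'\|.
\end{equation}

Let $\Pi'$ be the projection onto $X'=\prod_i[\lo_i+O_i,\hi_i-I_i']$. For $z\in X$ we have $\|z-\Pi'z\|\le2\|\bar F\|$. On $X'$ the transfers equal the constants $F'_{ij}=\bar F_{ij}\min\{1,c_j/(2I_j)\}$, so $Mz=z-b$ there, with $b=\dv F'$.

Compare the true trajectory with $z^t=\Pi'(\Pi'x-tb)$. In each coordinate, the defects $Mz^t-z^{t+1}$ all have the same sign. Their norms therefore sum to $\|z^0-Kb-z^K\|$, and \eqref{contr} gives
$$\|x^+-z^K\|\le\|x-z^0\|+\|z^0-Kb-z^K\|.$$
Let $r=\Pi\hat x$. In each coordinate, $z^K$ lies between $z^0-Kb$ and $\Pi'r$. Hence
\begin{align*}
\|x^+-r\|&\le\|x-z^0\|+\|z^0-Kb-\Pi'r\|+\|\Pi'r-r\|\\
&\le\|x-Kb-r\|+8\|\bar F\|.
\end{align*}
Finally, $K\ge4$ implies
$$\hat x_i\ge\lo_i+K(I_i-c_i/4)\ge\hi_i+K(I_i-c_i/2).$$
It follows that
$$\|x-Kb-\hat x\|\le2K\sum_i(I_i-c_i/2)_+\le2\|\hat x-r\|,$$
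and the triangle inequality completes the proof.
\end{proof}

\begin{proposition}\label{pr:epoch}
After a failure-free epoch, every $G\in\mathcal F(K/4)$ satisfies
$$f(x^+)\le3\Lambda\varphi(x-\dv G)+\frac{180\Lambda\ell}{K}\|G\|+\frac{\eps\Lambda C}{2}.$$
\end{proposition}
\begin{proof}
Lemma~\ref{le:lim} and Assumption~\ref{as:cost} give $f(x^+)\le3\Lambda J(\bar F)$. Apply Lemma~\ref{le:plan} with $F^*=G/K$.
\end{proof}

\subsection{Comparison with All Safe Protocols}\label{sD}
Set-points need not change through neighbor transfers. Distant agents could agree on a new dispatch and adopt it simultaneously. The next theorem shows that safety removes this advantage.
\begin{theorem}\label{th:cut}
For every $\eta$-safe protocol, all initial data, every link sequence and every $A\subseteq\mathcal V$,
$$|x^T(A)-x^0(A)|\le\sum_{t=1}^Tc(\partial_tA)+(2T+1)\eta.$$
In particular, a safe protocol has $x^T=x^0-\dv G$ for some $G\in\mathcal F(T)$.
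\end{theorem}
\begin{proof}
Fix the costs. Let $y^t$ be the dispatch in round $T$ when the link sequence is $\mathcal E_1,\dots,\mathcal E_t,\emptyset,\dots,\emptyset$. Then $y^T=x^T$.

No message is delivered in the run defining $y^0$. So $y^0(A)$ is unchanged if the agents outside $A$ start at their lower limits instead. These agents cannot decrease, so $y^0(A)-x^0(A)\le\eta$. Starting them at their upper limits gives $y^0(A)-x^0(A)\ge-\eta$.

For $t\ge1$, modify the run defining $y^t$ by keeping in round $t$ only the links of $\mathcal E_t$ that have an end in $A$. Call its final dispatch $y'$. The messages sent in round $t$ are the same in the runs defining $y^{t-1}$, $y'$ and $y^t$, and no later message arrives. Therefore $y'=y^t$ on $A$, while $y'=y^{t-1}$ outside $A\cup\partial_tA$. It follows that
$$(y^t-y^{t-1})(A)=(y'-y^{t-1})(\mathcal V)-(y'-y^{t-1})(\partial_tA).$$
By $\eta$-safety, the right side has absolute value at most $2\eta+c(\partial_tA)$. Summing over $t$ proves the bound. The last assertion follows from Property~\ref{gale}.
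\end{proof}

\begin{theorem}\label{th:inst}
Let $T\ge1$ and $K\ge360\ell T/\eps$. Let $x^\circ$ be the dispatch reached from the initial dispatch $x$ in $T$ rounds by any safe protocol, under any link sequence. Then one failure-free epoch of the scheme, started at $x$, gives
$$f(x^+)\le f(x^\circ)+\eps\Lambda C.$$
If $K\ge360\ell/(\eps\Psi)$, then $f(x^+)\le f^*+\eps\Lambda C$.
\end{theorem}
\begin{proof}
By Theorem~\ref{th:cut}, $x^\circ=x-\dv G$ with $G\in\mathcal F(T)\subseteq\mathcal F(K/4)$. Since $\|G\|\le TC$, Proposition~\ref{pr:epoch} gives the first claim.

An optimizer $x^*$ has the same total as $x$, so
$$(x^*-x)(A)\le\min\{c(A),c(\mathcal V\setminus A)\}\le c(\partial A)/\Psi.$$
Property~\ref{gale} supplies $G\in\mathcal F(1/\Psi)$ with $x^*=x-\dv G$, and the same argument applies.
\end{proof}

\begin{remark}
The competing protocol may use unbounded messages and may be designed for the particular graph and costs. Agent $i$ in our scheme uses only its own data, its degree, a round counter, and the common numbers $\Lambda$, $\eps$ and $K$.
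\end{remark}

\subsection{The Worst-Case Rate}\label{sE}
For high accuracy, the scheme can track a reference $r\in X$ by using the costs $|x_i-r_i|$ with $\Lambda=1$. The reference may come from any solver, including MC consensus, because it is never applied to the inverters. We first show that most of any error can be removed along short routes.
\begin{lemma}\label{le:short}
Let $v(\mathcal V)=0$ and $|v_i|\le c_i$. For every $a>0$ and integer $N\ge1$, some $G\in\mathcal F(2/\Psi)$ satisfies
$$\|v-\dv G\|+a\|G\|\le aN\|v\|+2Ce^{-N\Psi/2}.$$
\end{lemma}
\begin{proof}
By the minimax theorem, the minimum of the left side is the maximum over $y\in[-1,1]^{\mathcal V}$ of $\langle y,v\rangle-2\sigma/\Psi$, where
$$\sigma=\sum_ic_iu_i,\qquad u_i=\max_{j:\{i,j\}\in\mathcal E}(y_i-y_j-a)_+.$$
This expression is unchanged by adding a constant to $y$. We may therefore assume that $|y_i|\le2$ and that $\{y>0\}$ and $\{y<0\}$ each have total range at most $C/2$. Put
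$$W_\pm(t)=\sum_ic_i(\pm y_i-t)_+,$$
so that $W_\pm(0)\le C$.

Let $A_\tau=\{y\le\tau\}$. Every $j\in\partial A_\tau$ has $\tau<y_j\le\tau+a+u_j$. Hence
$$\Psi\min\{c(A_\tau),C-c(A_\tau)\}\le c(A_{\tau+a})-c(A_\tau)+R(\tau),$$
where $R(\tau)=c(\{j:\tau+a<y_j\le\tau+a+u_j\})$ and $\int_{\mathbb R}R=\sigma$. For $t\ge0$, integrate first over $\tau\ge t$ and then over $\tau\le-t-a$:
\begin{align*}
W_+(t+a)&\le(1-\Psi)W_+(t)+\sigma,\\
(1+\Psi)W_-(t+a)&\le W_-(t)+\sigma.
\end{align*}
As $0<\Psi\le1$, iteration gives $W_\pm(aN)\le Ce^{-N\Psi/2}+\sigma/\Psi$. The claim follows from
$$\langle y,v\rangle\le aN\|v\|+W_+(aN)+W_-(aN).\qedhere$$
\end{proof}

\begin{theorem}\label{th:cond}
The following hold on every network.
\begin{enumerate}
\item There are distinct $x^0,r\in X$ with equal totals such that every safe protocol, for any costs and any link sequence, has
$$\|x^T-r\|\ge(1-T\Psi)\|x^0-r\|.$$
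\item Let $r\in X$, $\zeta=|x(\mathcal V)-r(\mathcal V)|$ and $K\ge1080\ell^2/\Psi$. With costs $|x_i-r_i|$, every failure-free epoch gives
$$\|x^+-r\|\le\tfrac12\|x-r\|+\zeta+\eps C.$$
\end{enumerate}
\end{theorem}
\begin{proof}
1) Let $A$ attain $\Psi$, and put $\mu=\min\{c(A),c(\mathcal V\setminus A)\}$. Start $A$ at its lower limits and the other agents at their upper limits. Obtain $r$ by raising $A$ by a total of $\mu$ and lowering the others by a total of $\mu$. Then $\|x^0-r\|=2\mu$. Balance and Theorem~\ref{th:cut} give
$$\|x^T-r\|\ge2(r-x^T)(A)\ge2\mu(1-T\Psi).$$

2) Move $r$ toward $x$ coordinatewise, by a total of $\zeta$, to a point $r'$ with the same total as $x$. Then $v=x-r'$ satisfies the hypotheses of Lemma~\ref{le:short}, and $\|v\|\le\|x-r\|$. Choose
$$a=60\ell/K,\qquad N=\lceil(2/\Psi)\ln(12/\eps)\rceil\le3\ell/\Psi.$$
The resulting $G$ lies in $\mathcal F(K/4)$, and
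$$3\varphi(x-\dv G)\le\zeta+3\|v-\dv G\|.$$
Proposition~\ref{pr:epoch} now gives
$$\|x^+-r\|\le\zeta+3aN\|v\|+6Ce^{-N\Psi/2}+\eps C/2.$$
Here $3aN\le1/2$ and $6e^{-N\Psi/2}\le\eps/2$.
\end{proof}

\begin{corollary}\label{co:ed}
Let $H$ be the diameter. A safe protocol with $O(1)$ scalars per message reaches $f(x)\le f^*+4\eps\Lambda C$ in
$$O\big((H+\ell^2/\Psi)\log(2/\eps)\big)$$
failure-free rounds.
\end{corollary}
\begin{proof}
While the set-points are held, agent 0 builds a breadth-first tree and bisects on the price, using $O(H)$ rounds per step. It keeps prices $\pi^-<\pi^+$ and minimizers $x^\pm$ of $f(x)-\pi^\pm x(\mathcal V)$ over $X$, with $x^-(\mathcal V)\le x^0(\mathcal V)\le x^+(\mathcal V)$. Each agent stores its own coordinates. Initially $\pi^\pm=\pm\Lambda$, $x^-=\lo$ and $x^+=\hi$.

Minimality gives $f(x^\pm)\le f^*+\pi^\pm(x^\pm-x^0)(\mathcal V)$. So the balanced convex combination $r$ of $x^\pm$ has $f(r)\le f^*+(\pi^+-\pi^-)C$. Stop when $\pi^+-\pi^-\le\eps\Lambda$. Then $\lceil\log_2(1/\eps)\rceil$ tracking epochs give $\|x-r\|\le3\eps C$. Lemma~\ref{le:safe} ensures safety even if failures corrupt $r$.
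\end{proof}

\subsection{Supply-Demand Balance and UG Switching}\label{sF}
\begin{proposition}
The scheme is safe for every switching signal $g$. If $K\ge360\ell/(\eps\Psi)$, every failure-free epoch ends within $\eps\Lambda C$ of the optimal cost for the mode read at its start. Suppose also that this mode is $g=0$, that the BESS costs are $\Lambda/2$-Lipschitz, and that the BESSs alone can meet the load. Then the epoch ends with $|x_0|\le2\eps C$.
\end{proposition}
\begin{proof}
A switch changes only $f_0$, so Lemma~\ref{le:safe} and Theorem~\ref{th:inst} apply. Under the additional hypotheses, $x_0$ can be reassigned to the BESSs by moving them a total of $|x_0|$. This saves $\Lambda|x_0|$ and costs at most $\Lambda|x_0|/2$. Hence $\Lambda|x_0|/2\le f(x)-f^*$.
\end{proof}

\begin{remark}
Balance does not require simultaneous resets, because Lemma~\ref{le:safe} makes no assumption on the plans. The choice of $K$ does not affect safety either. If $\Psi$ is unknown, $K$ can be doubled after each epoch, or after each $\lceil\log_2(1/\eps)\rceil$ epochs when tracking. The bounds in terms of $\Psi$ hold from every starting point, so they lose only a constant factor.
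\end{remark}

\begin{remark}
Suppose each link works at least once in every $B$ rounds, with $B$ known. One round of the scheme can be spread over a block of $B$ rounds. Messages are computed at the start of the block, and each link is used once, when it first works. This is safe by the proof of Lemma~\ref{le:safe} and reproduces the failure-free run. The upper bounds are multiplied by $B$. By Theorem~\ref{th:cut}, the lower bounds scale in the same way when links work only in every $B$th round.
\end{remark}

\section{Some Analytical Cases}\label{IV}
In all three cases $X_i=[0,1]$ and $\Lambda=1$.

\subsection{Case 1. Lines and Trees}
Every connected network of $n$ such agents has $\Psi\ge2/n$. Corollary~\ref{co:ed} therefore gives safe dispatch in a number of rounds linear in $n$, up to logarithms of $\Delta/\eps$. On a line, this is a quadratic improvement over diffusion.

On a complete binary tree, taking for $A$ one subtree of the root gives $\Psi\le2/(n-1)$. By Theorem~\ref{th:cond}, halving the error can require $(n-1)/4$ rounds. Yet all data can be gathered in $O(\log n)$ rounds. The spectral gap has order $1/n$, so Chebyshev averaging halves the Euclidean error in $O(\sqrt n)$ rounds. No safe protocol, with or without resets, has either speed.

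\subsection{Case 2. The Factor $1/\eps$}
The next result shows that the slowdown in Theorem~\ref{th:inst} is optimal apart from the factor $\ell$.
\begin{proposition}\label{pr:eps}
Consider a line with an even number $n\ge4$ of agents and $x_i^0=1/2$. For every safe protocol and every $t<n/2$, there are 1-Lipschitz convex costs with the following property. The cost $f(x^t)$ exceeds, by at least $\Lambda C/n$, the cost that another safe protocol reaches in one round.
\end{proposition}
\begin{proof}
For signs $\sigma_1,\sigma_n$, take $f_1=\sigma_1(x_1-\frac12)$, $f_n=-\sigma_n(x_n-\frac12)$, and $f_i=|x_i-\frac12|$ otherwise. Let $\mu$ be the total change of the left half after $t$ rounds. It does not depend on $\sigma_n$, which is more than $t$ hops away. It equals minus the change of the right half, so it does not depend on $\sigma_1$ either. Choose $\sigma_1=\sigma_n=\sigma$ with $\sigma\mu\ge0$. Then $f(x^t)\ge2\sigma\mu\ge0$.

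Now run \eqref{lim} with the fixed plan $1/2$ along the line, directed away from agent 1 if $\sigma=1$ and toward it otherwise. This protocol is safe, and it reaches cost $-1=-\Lambda C/n$ in one round.
\end{proof}

\subsection{Case 3. Comparison with A Linear Planner}
Unit-weight linear consensus, including its PI and Chebyshev versions, produces cumulative link transfers of the form $\pi_i-\pi_j$. Executing such a plan can be quadratically slower than necessary.

Join two cliques of $4q^2$ agents by one direct link and by $q\ge2$ disjoint paths of $q$ links, with all endpoints distinct. The first clique starts at 1 and has target 0, and the second does the reverse. The path agents start at their targets. The initial error is $8q^2$, and $C\le9q^2$.

Suppose a plan $\pi_i-\pi_j$ ends at a feasible dispatch and is executed in $T$ rounds, with at most one unit per link per round. Each clique agent then has a net transfer inside its clique of size at most $T+1$. So $\pi$ varies by at most $2(T+1)/(4q^2)$ within a clique. It changes by at most $T$ across the direct link, and hence by at most $2T+1$ along each path.

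Some link of each path therefore carries at most $(2T+1)/q$, and its first link carries at most $q-1$ more. At most $3T+1+q(q-1)$ leaves the first clique. Halving the error requires $2q^2$ to leave, so $T\ge q^2/3$.

In contrast, sending $4q$ along each path gives a flow in $\mathcal F(4q)$ that reaches the target. Proposition~\ref{pr:epoch} with $\eps=1/3$ shows that our scheme halves the error in $O(q\log q)$ rounds.

\section{Conclusions}\label{V}
When balance and power limits must survive arbitrary link failures, the speed of distributed ED is governed by the vertex cuts of the communication network. A saturated PI scheme with a local limiter attains this limit on every instance, up to a normalized error $\eps$ and a factor $O(\eps^{-1}\log(2\Delta/\eps))$. In the worst case it tracks a target at the vertex conductance rate, up to logarithmic factors and above an adjustable error floor.

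The constants are large and have not been optimized, and no simulations are reported. The lower bound uses safety against outages of unbounded length. Messages are exact real numbers, and changing loads, state of charge, ramp rates and electrical line limits are not modeled. Whether the logarithmic factors can be removed with messages of bounded size remains open.

\end{document}
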